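# Cramér Type Moderate Deviations for Newey–West and Spatial HAC t-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far into the tail the normal approximation holds for a sample mean studentized by a compactly supported lag window. The data form a stationary time series or random field with finitely many moments, under one condition that covers both mixing and geometric moment contraction. For a positive definite window we obtain the asymptotic ratio of the tail to the normal tail on a polynomial range. For an indefinite window the approximation fails at order $\sqrt{\log n}$, even for independent data. We find the exact exponent of the range in terms of the window, bandwidth, moments, dependence and dimension. In particular, under geometric dependence and more than three moments, the Newey–West statistic with bandwidth $n^{1/3}$ has the range $o(n^{1/6})$ of independent data. The exponent $1/6$ is attainable in the plane and in no higher dimension.

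## 1. Introduction

A sum divided by its own sample scale has nearly Gaussian tails even when the summands have few moments. Write $\bar\Phi=1-\Phi$. The benchmark is the following consequence of Jing, Shao and Wang (2003).

**Theorem 1.1.** *Let $X_i$ be i.i.d. and nondegenerate, with $EX_1=0$ and $E|X_1|^r<\infty$ for some $2<r\le3$. Then, uniformly in $0\le x\le o(n^{1/2-1/r})$,*
$$P\Big(\sum_{i\le n}X_i\ge x\big(\sum_{i\le n}X_i^2\big)^{1/2}\Big)\Big/\bar\Phi(x)\to1 .$$

Under dependence the denominator has to estimate a long-run variance. Chen, Shao and Wu (2014) normalized block sums separated by gaps. Under geometric $\beta$-mixing or geometric moment contraction they obtained the range $o(n^{1/8})$ in place of $o(n^{1/6})$, and they suggested applications to spatial data. Gao, Shao and Shi (2022) treated consecutive blocks.

The closest result is due to Jirak (2026). He assumes more than three moments and functional dependence measures of order $\exp(-cj^\tau)$, $\tau\le1$. For a new block estimator with a clipped bias correction, he proves the relative error $O((1+x^3)/\sqrt n)$ for $x\le cn^{\tau/(4+2\tau)}$. A clipped correction is also used for locally dependent variables in arXiv:2612.42161.

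The standard errors in common use are different. They are the lag-window, or heteroskedasticity and autocorrelation consistent (HAC), estimators of Newey and West (1987), Andrews (1991) and Conley (1999). For time series, Edgeworth expansions (Götze and Künsch 1996) and Berry–Esseen bounds (Jirak 2025; Cai, Lu and Zhang 2026) control the absolute error of the resulting t-statistics. Multiple testing requires relative error. We know of no earlier relative error theorem for these statistics on a polynomial range under finitely many moments.

This paper proves such a theorem and shows that positive definiteness of the window decides whether it holds. For $n$ observations on $\mathbb Z^d$ with $r$ moments and dependence of order $\exp(-cj^\tau)$, the best exponent of the range is
$$\min\Big\{\frac16,\ \frac12-\frac1r,\ \frac1{4+d},\ \frac{\tau}{2d+2\tau}\Big\}.$$
For $d=1$ and $r>3$ this exceeds the exponents of Chen, Shao and Wu and of Jirak for every $\tau<1$. Unlike Jirak, we give no rate for the relative error. Windows of unbounded support, such as the quadratic spectral window, are not covered.

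Section 2 describes the dependence condition and Section 3 states the results. Section 4 applies them to simultaneous confidence intervals. The proofs are in Section 5.

## 2. Dependence Measures

Let $(X_t)_{t\in\mathbb Z^d}$ be strictly stationary. Distances in $\mathbb Z^d$ are measured in the maximum norm. Write $X_U=(X_t)_{t\in U}$ and $\|f\|_{BL}=\sup|f|+\mathrm{Lip}(f)$, where the Lipschitz constant refers to the $\ell^1$ norm. We assume that there are $a_0,a_1,a_2>0$ and $0<\tau\le d$ such that
$$|\mathrm{cov}(f(X_U),g(X_{U'}))|\le a_1(|U|+|U'|)^{a_0}\|f\|_{BL}\|g\|_{BL}\,e^{-a_2\,\mathrm{dist}(U,U')^\tau}\tag{2.1}$$
for all finite $U,U'$ and bounded Lipschitz $f,g$. When $d=1$ this is required only for $\max U<\min U'$. Conditions of this type were introduced by Doukhan and Louhichi (1999). Faster decay is covered by taking $\tau=d$.

### 2.1. Mixing

For bounded functions the covariance in (2.1) is at most $4\sup|f|\sup|g|$ times the strong mixing coefficient of $X_U$ and $X_{U'}$. So (2.1) holds for a time series with $\alpha(j)\le Ce^{-cj^\tau}$, and hence also under $\beta(j)\le Ce^{-cj^\tau}$. It holds for mixing fields with this rate and a polynomial factor in $|U|+|U'|$.

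### 2.2. Functional dependence measures

Let $X_t=F(\varepsilon_{t-s},s\in\mathbb Z^d)$ with i.i.d. innovations; see Wu (2005) and El Machkouri, Volný and Wu (2013). Geometric moment contraction (GMC) with exponent $\tau$ implies
$$E\big|X_0-E(X_0\mid\varepsilon_s,|s|<j)\big|\le Ce^{-cj^\tau}.\tag{2.2}$$
Replacing each observation by its local conditional mean, with $j=\lfloor\mathrm{dist}(U,U')/2\rfloor$, makes the two functions in (2.1) independent. Hence (2.2) implies (2.1).

## 3. Main results

Let $\mu=EX_0$ and $\gamma(t)=\mathrm{cov}(X_0,X_t)$. Assume that, for some $r>2$ and $c_1,c_2>0$,
$$E|X_0-\mu|^r\le c_1^r,\qquad \sigma^2:=\sum_t\gamma(t)\ge c_2^2 .\tag{3.1}$$
Let $\mathcal C$ be the class of fields satisfying (2.1) and (3.1) with given constants. Put $\kappa=\sum_{s,t}\mathrm{cum}(X_0,X_s,X_t)$ if $r>3$, and $\kappa=0$ otherwise. The series converge absolutely by (5.2) below.

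### 3.1. Lag-window Normalized Sum

We observe the field on $D=\{1,\dots,N\}^d$, with $n=N^d$ and sample mean $\bar X$. A *window* is an even, bounded, almost everywhere continuous function $K$ on $\mathbb R^d$ that vanishes outside $[-1,1]^d$ and has $K(0)=1$ and $\int K>0$. For an integer bandwidth $m$, set
$$\hat V_n^2=\sum_{s,t\in D}K\Big(\frac{s-t}m\Big)(X_s-\bar X)(X_t-\bar X),\qquad T_n=\frac{n(\bar X-\mu)}{\hat V_n}.$$
We read $a/0$ as $\pm\infty$ or $0$ according to the sign of $a$, and put $T_n=0$ if $\hat V_n^2<0$.

Call $K$ *positive definite* if it is continuous and its Fourier transform is nonnegative. Call it *indefinite* if its Fourier transform takes a negative value. Every continuous window is one or the other.

The Bartlett window of Newey and West, the Parzen window, and their products over coordinates are positive definite. The truncated, Tukey–Hanning and flat-top windows are indefinite. So are the indicator of the disc and the cone $(1-|u|_2)_+$ in the plane.

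Define the relative bias and the equivalent degrees of freedom by
$$b_n=1-\frac{\sum_{s,t\in D}K((s-t)/m)\gamma(s-t)}{\sum_{s,t\in D}\gamma(s-t)},\qquad \nu_n=\frac{n}{m^d\int K^2}.$$
We say that $K$ has order $q$ if $1-K(u)\asymp|u|^q$ as $u\to0$. In that case $b_n=O(m^{-q})$. The Bartlett window has order 1 and the Parzen window has order 2.

### 3.2. Moderate Deviation for Positive Definite Windows

**Theorem 3.1.** *Let $K$ be positive definite, $A\ge1$ and $0<\epsilon<1/2-1/r$. Then*
$$\frac{P(T_n\ge x)}{\bar\Phi(x)}=\exp\Big(\frac{b_nx^2}2-\frac{\kappa x^3}{3\sigma^3\sqrt n}+\frac{x^4}{4\nu_n}\Big)(1+o(1))\tag{3.2}$$
*uniformly over $\mathcal C$ and over all $m$ and $x\ge0$ such that*
$$|b_n|x^2\le A,\qquad x^3\le A\sqrt n,\qquad m^dx^4\le An,\tag{3.3}$$
$$x\le n^{1/2-1/r-\epsilon},\qquad n^\epsilon\max(1,x^{2d/\tau-2})\le m^d\le n^{1-\epsilon}.\tag{3.4}$$

The three terms in (3.2) come from the bias of $\hat V_n^2$, the skewness of the data, and the variability of $\hat V_n^2$. The second is the long-run form of the factor found by Shao (1999) for i.i.d. data.

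Take $d=1$, $r>3$ and $\tau>1/2$. For the Bartlett window with $m\asymp n^{1/3}$, Theorem 3.1 gives
$$P(T_n\ge x)/\bar\Phi(x)\to1\tag{3.5}$$
uniformly in $0\le x\le o(n^{1/6})$. If $\tau=1$, the Parzen window gives the same range for every $n^{1/6}\le m\le n^{1/3}$. These include the usual bandwidth orders, $n^{1/3}$ and $n^{1/5}$ respectively, of Andrews (1991).

### 3.3. Two Obstructions

Jirak (2026) and arXiv:2612.42161 give one-dependent examples in which an insufficiently clipped covariance correction spoils the tail. Every indefinite window fails, and it does so for independent data.

**Theorem 3.2.** *Let $K$ be indefinite, $m\to\infty$ and $m=o(N)$. Let the $X_t$ be i.i.d. Student variables with any fixed number of degrees of freedom greater than 2. There is $C$ such that, for large $n$ and all $x\ge0$,*
$$P\big(T_n\ge x,\ |\hat V_n^2-n\sigma^2|\le1\big)\ge\{n(1+x)\}^{-C}.$$

The ratio in (3.5) therefore diverges at a constant multiple of $\sqrt{\log n}$. The variance estimate is almost exactly correct on this event, so imposing a floor on it does not help.

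The next result shows that the power of $x$ in the lower bound for $m^d$ in (3.4) is necessary.

**Theorem 3.3.** *Let $K$ be positive definite, $r>2$ and $\tau<d$. There is a field satisfying (2.2) and (3.1) such that, for large $n$ and $1\le x\le c(n/m^d)^{1/2}$,*
$$P(T_n\ge x)\ge n^{-C}\exp\{-C(m^dx^2)^{\tau/d}\}.$$

### 3.4. The Exact Range

Let $m=\lceil n^{\alpha/d}\rceil$ with $0<\alpha<1$. Define $\eta(K,\alpha)$ as the supremum of those $\eta>0$ for which (3.5) holds uniformly in $0\le x\le n^\eta$ and uniformly over each class $\mathcal C$ with the given $r$ and $\tau$. It is $0$ if there are none.

**Theorem 3.4.**

1. *If $K$ is indefinite, then $\eta(K,\alpha)=0$.*
2. *If $K$ is positive definite of order $q$, then*
$$\eta(K,\alpha)=\min\Big\{\frac16,\ \frac12-\frac1r,\ \frac{q\alpha}{2d},\ \frac{1-\alpha}4,\ \frac{\alpha\tau}{2(d-\tau)}\Big\},\tag{3.6}$$
*where the last entry is omitted if $\tau=d$.*
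3. *The maximum over all continuous windows and all $\alpha$ is*
$$\eta^*=\min\Big\{\frac16,\ \frac12-\frac1r,\ \frac1{4+d},\ \frac\tau{2d+2\tau}\Big\}.$$
*It is attained by the product Parzen window with $\alpha=1-4\eta^*$.*

For $r\ge3$ and $\tau=1$, the best exponents are as follows.

| Window | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Indefinite | 0 | 0 | 0 |
| Product Bartlett | 1/6 | 1/8 | 1/10 |
| Product Parzen | 1/6 | 1/6 | 1/8 |

### 3.5. Degrees of Freedom Correction

If $\nu\to\infty$ and $x^4=O(\nu)$, then $P(t_\nu\ge x)\sim\bar\Phi(x)\exp(x^4/(4\nu))$. Referring $T_n$ to the Student law with $\nu_n$ degrees of freedom thus cancels the last term in (3.2).

## 4. Applications

Suppose that $p$ fields in $\mathcal C$, with means $\mu_1,\dots,\mu_p$, are observed on $D$. Dependence between the fields is arbitrary. For a fixed level $\alpha_0$, consider the Bonferroni intervals
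$$\bar X^{(l)}\pm z\hat V_n^{(l)}/n,\qquad z=\Phi^{-1}(1-\alpha_0/(2p)),\qquad 1\le l\le p.\tag{4.1}$$
If (3.5) holds at $x=z$, we can apply it to each field and its negative. The expected number of missed means is then $\alpha_0+o(1)$, so the simultaneous coverage is at least $1-\alpha_0-o(1)$. Let $r>3$ and $\tau=1$.

**Example 4.1** (Time series). With Newey–West standard errors and $m\asymp n^{1/3}$, the intervals (4.1) are valid when $\log p=o(n^{1/3})$. The interlacing intervals of Chen, Shao and Wu (2014) were justified for $\log p=o(n^{1/4})$ and are asymptotically longer by a factor $\sqrt2$.

**Example 4.2** (Planar data). The product Bartlett window with $m\asymp n^{1/4}$ allows $\log p=o(n^{1/4})$. The product Parzen window with $m\asymp n^{1/6}$ allows $\log p\le n^{1/3-\epsilon}$. In contrast, take the disc or cone window, with all observations i.i.d. Student. By Theorem 3.2 the simultaneous coverage tends to zero when $p$ is a sufficiently large power of $n$.

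## 5. Proofs

We bracket $\{T_n\ge x\}$ by events that involve only sums of bounded local variables, and we estimate their cumulants up to order $x^2$. Linearizing the denominator and deleting large terms are devices of Shao (1999) and Jing, Shao and Wang (2003). Jirak (2026) combines them with cumulant bounds for block sums. Here the deletion is performed in the seminorm defined by $K$, and no coupling with independent variables is used.

Throughout, $\mu=0$, and $\mathrm{cum}_p(Y)$ is the $p$th cumulant of $Y$. We record two consequences of (2.1).

First, let $U_1,\dots,U_l\subset D$ be at mutual distances at least $\Delta\ge1$, and ordered if $d=1$. Since $\|\cdot\|_{BL}$ is submultiplicative, removing one factor at a time gives
$$\Big|E\prod_if_i(X_{U_i})-\prod_iEf_i(X_{U_i})\Big|\le a_1n^{a_0+1}e^{-a_2\Delta^\tau}\prod_i\|f_i\|_{BL}.\tag{5.1}$$

Second, $p$ sites with diameter $\Delta$ can be split by a coordinate hyperplane into two groups at distance at least $\Delta/p$. A joint cumulant vanishes if the groups are independent. So for observations clipped at level $M\ge1$, it is at most $C_pM^pe^{-c_p\Delta^\tau}$ in modulus. If $p<r$, Hölder's inequality with exponents $r/(r-p+1),r,\dots,r$ shows that clipping changes the cumulant by at most $C_pM^{p-r}$. Taking $M=e^{c\Delta^\tau}$ with $c$ small, we get
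$$|\mathrm{cum}(X_{t_1},\dots,X_{t_p})|\le Ce^{-c'\Delta^\tau},\qquad p<r.\tag{5.2}$$

The first lemma is a variant of one by Rudzkis, Saulis and Statulevičius (1978).

**Lemma 5.1.** *Let $x=x_n\to\infty$, and let each $Y=Y_n$ be a bounded random variable. Suppose that $A_1=EY$, $A_2=\mathrm{var}(Y)-x^2$ and $A_3=\mathrm{cum}_3(Y)$ stay bounded, and that for every fixed $R$,*
$$\sum_{4\le p\le Rx^2}|\mathrm{cum}_p(Y)|R^p/p!\to0.\tag{5.3}$$
*Then $P(|Y|\ge2x^2)=o(\bar\Phi(x))$ and*
$$P(Y\ge x^2)\sim P(Y>x^2)\sim\bar\Phi(x)\exp(A_1+A_2/2+A_3/6).$$

*Proof.* Fix $L\ge4$. Let $\rho=100L$, let $s$ be the least even integer with $s\ge\rho^2x^2$, and put
$$\psi(z)=\sum_{p\le s}\mathrm{cum}_p(Y)z^p/p!,\qquad \pi(z)=A_1z+A_2z^2/2+A_3z^3/6 .$$
On $|z|\le\rho$ we have $\psi(z)=x^2z^2/2+\pi(z)+o(1)$. The Taylor coefficients $e_p$ of $e^\psi$ therefore satisfy $|e_p|\le Ce^{s/2}\rho^{-p}$. Also $e_p=EY^p/p!$ for $p\le s$.

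Let $\Omega=\{|Y|\le s/L\}$. For $|z|\le L$, both on and off $\Omega$,
$$\Big|e^{zY}1_\Omega-\sum_{p<s}(zY)^p/p!\Big|\le e^s(LY)^s/s! .$$
The right side has mean at most $C(e^{3/2}/100)^s$. Hence
$$M(z):=E(e^{zY}1_\Omega)=e^{\psi(z)}+O(e^{-s}),$$
and in particular $P(\Omega^c)=O(e^{-s})$. Markov's inequality at $z=\pm1$ proves the first claim.

Since $|e^{\psi(z)}|\ge ce^{-L^2x^2/2}$, we have $\log M(z)=x^2z^2/2+\pi(z)+o(1)$ on $|z|\le L$. Let $\tilde P$ have density $e^Y1_\Omega/M(1)$. By Cauchy's estimates, $\tilde EY=x^2+O(1)$, and the characteristic function of $(Y-\tilde EY)/x$ under $\tilde P$ is $\exp(-t^2/2+O(t^2/x^2))$ for $|t|\le Lx/2$. By Esseen's inequality, its Kolmogorov distance from the standard normal law is at most $C/(Lx)+o(1/x)$, with $C$ absolute.

The function $e^{-y}1\{y\ge0\}$ has total variation 2. Thus
$$P(Y\ge x^2,\Omega)=M(1)e^{-x^2}\tilde E\big(e^{-(Y-x^2)};Y\ge x^2\big)=\frac{e^{-x^2/2+\pi(1)}}{x\sqrt{2\pi}}\big(1+O(1/L)+o(1)\big).$$
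The same holds for $Y>x^2$. Let $L\to\infty$. ∎

**Notation.** For Theorem 3.1 it suffices to consider an arbitrary sequence of fields, bandwidths and levels satisfying its conditions. Assume for now that $x\ge1$. We may decrease $\epsilon$ below $1/12$ and then, by (3.3), assume $r\le4$. Put
$$k=n/m^d\ge n^\epsilon,\qquad g_n=\frac{\kappa x^3}{\sigma^3\sqrt n},\qquad h_n=\frac{x^4}k\int K .$$
Both $g_n$ and $h_n$ are bounded.

For finitely supported arrays define
$$\langle a,a'\rangle=\sum_{s,t}K((s-t)/m)a_sa'_t,\qquad\|a\|^2=\langle a,a\rangle,\qquad S(a)=\sum_ta_t .$$
Positive definiteness makes $\|\cdot\|$ a seminorm and gives $|K|\le1$. Extend the sample $X$ by zero outside $D$. Put $Z=\theta X$, where
$$\theta=x/(E\|X\|^2)^{1/2}\sim x/(\sigma\sqrt n).$$
Then $E\|Z\|^2=x^2$, $\mathrm{var}\,S(Z)=x^2/(1-b_n)$ and $b_n\to0$. By (3.4), $n\theta^r\le Cn^{-2\epsilon}$.

The nonempty sets $D\cap(mj+\{1,\dots,m\}^d)$, $j\in\mathbb Z^d$, are called blocks. There are $O(k)$ of them. Write $a^j$ for the restriction of $a$ to block $j$. Note that $\langle a^i,a^j\rangle=0$ unless $|i-j|\le1$.

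**Lemma 5.2.** *There are linear forms $\ell^-,\ell^+$ such that*
$$\{\ell^-(Z)>x\|Z\|\}\subset\{T_n\ge x\}\subset\{\ell^+(Z)\ge x\|Z\|\}.$$
*Each has the form $\ell(a)=\sum_{t\in D}c_ta_t$ with $\max_t|c_t-1|\to0$, and*
$$\mathrm{var}\,\ell(Z)=x^2+b_nx^2+h_n+o(1).\tag{5.4}$$
*If $a$ is supported on $i$ blocks, then $|\ell(a)|\le C\sqrt i\,\|a\|$.*

*Proof.* Let $\Lambda=\sum_tK(t/m)\sim m^d\int K$. Let $\partial$ be the set of sites outside $D$ within distance $m$ of $D$. For $a$ supported on $D$, we have $S(a)=\langle a,1_{D\cup\partial}\rangle/\Lambda$. Put $B(a)=\langle a,1_\partial\rangle/\Lambda$.

The form $B$ has bounded coefficients, supported on $O(nm/N)$ sites. Since $\|1_U\|^2\le Cm^d|U|$ for every finite $U$, the Cauchy–Schwarz inequality gives
$$B(a)^2\le C_*k(m/N)\|a\|^2.$$
If $a$ is supported on $i$ blocks, we can first restrict the indicators to sites within distance $m$ of those blocks. This gives $|S(a)|+|B(a)|\le C\sqrt i\|a\|$.

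Set
$$\omega=x^2\Lambda/n,\qquad u^2=1+\omega(1+B(1_D)/n),\qquad \ell^+=uS-\omega B/u,$$
with $u\ge1$. Expanding $\hat V_n^2=\|X-\bar X1_D\|^2$ yields
$$S(X)^2-x^2\hat V_n^2=\ell^+(X)^2-x^2\|X\|^2-\omega^2B(X)^2/u^2.$$
If $T_n\ge x$, then $S(X)>0$ and both sides are nonnegative. Hence $|\ell^+(X)|\ge\omega|B(X)|/u$. This forces $\ell^+(X)\ge0$, and so $\ell^+(X)\ge x\|X\|$.

Conversely, let $x'^2=x^2+C_*\omega^2km/N=x^2+o(1)$. If $\ell^+(X)>x'\|X\|$, then both sides are positive and $S(X)>0$. So we may take $\ell^-=(x/x')\ell^+$.

Finally, $\omega\to0$ and $x^2(u^2-1)=h_n+o(1)$. By (5.2), the terms involving $B$ contribute $O(\omega x^2m/N)=o(1)$ to the variance. This proves (5.4). ∎

From now on $\ell$ is either of these forms. Let $\bar Z_t$ be $Z_t$ clipped to $[-1,1]$, and put $\bar\ell=\ell(\bar Z)$ and $\bar Q=\|\bar Z\|^2-x^2$.

**Lemma 5.3.** *Up to errors $o(1)$,*
$$\mathrm{var}\,\bar\ell=x^2+b_nx^2+h_n,\qquad \mathrm{cum}_3(\bar\ell)=\mathrm{cov}(\bar\ell,\bar Q)=g_n,$$
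$$\mathrm{cum}(\bar\ell,\bar\ell,\bar Q)=2h_n,\qquad\mathrm{var}\,\bar Q=2x^4/\nu_n.$$
*All other joint cumulants of $(\bar\ell,\bar Q)$ of fixed order, including the means, tend to zero. Moreover,*
$$E\|\bar Z^j\|^2\le\frac{Cx^2}k,\qquad E\|\bar Z^j\|^4\le\frac Ck,\qquad E\|\bar Z^j\|^6+E\|\bar Z^j\|^8\le\frac{Cn^{-\epsilon/2}}k.\tag{5.5}$$

*Proof.* Let $\Gamma_p(t)=\mathrm{cum}(\bar Z_{t_1},\dots,\bar Z_{t_p})$. Let $\Gamma_p^0$ be the corresponding cumulant of $Z$ if $p<r$, and zero otherwise.

We have $|\Gamma_p-\Gamma_p^0|\le C_p\theta^r$. For $p<r$ this is the clipping bound preceding (5.2). For $p\ge r$ it follows from $E|\bar Z_t|^p\le E|Z_t|^r$. Both cumulants are smaller than any power of $1/n$ when the diameter exceeds $(\log n)^{2/\tau}$. Therefore
$$n\sup_{t_1}\sum_{t_2,\dots,t_p\in D}|\Gamma_p-\Gamma_p^0|=O(n^{-\epsilon}).\tag{5.6}$$
Put $w_p=m^d\sup_{t_1}\sum_{t_2,\dots,t_p\in D}|\Gamma_p|$. By (5.2), (5.6) and (3.3),
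$$w_2=O(x^2/k)=O(k^{-1/2}),\qquad w_3=O(1/k),\qquad w_p=O(n^{-\epsilon}/k)\quad(p\ne2,3).$$
For even $p$, the moment $E\|\bar Z^j\|^p$ is at most the sum of $\prod_iw_{p_i}$ over the partitions of $p$ indices into groups of sizes $p_i$. This proves (5.5).

By the formula of Leonov and Shiryaev (1959), a joint cumulant of products is a sum of products of cumulants, taken over the partitions of the factors that connect all the products. Here the groups of such a partition are connected through kernel factors, and each kernel factor confines two indices to within distance $m$. Summing along a spanning tree bounds the contribution of a partition by $Ck\prod_iw_{p_i}$.

This tends to zero unless the partition consists of one pair, one triple, or two pairs. In these cases (5.6) lets us replace $\Gamma_p$ by $\Gamma_p^0$.

One pair gives $E\|Z\|^2=x^2$ and (5.4). One triple gives $n\theta^3(\kappa+o(1))$ for both $\mathrm{cum}_3(\bar\ell)$ and $\mathrm{cov}(\bar\ell,\bar Q)$. Two pairs occur only in $\mathrm{cum}(\bar\ell,\bar\ell,\bar Q)$ and $\mathrm{var}\,\bar Q$, twice in each. They give, respectively,
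$$2\theta^4\sum c_sc_{s'}\gamma(s-t)\gamma(s'-t')K\Big(\frac{t-t'}m\Big)\sim2\theta^4\sigma^4nm^d\int K,$$
$$2\theta^4\sum K\Big(\frac{s-s'}m\Big)\gamma(s-t)\gamma(s'-t')K\Big(\frac{t-t'}m\Big)\sim2\theta^4\sigma^4nm^d\int K^2 .$$
These limits follow from (5.2), the continuity of $K$, and $1\ll m\ll N$. ∎

**Bounded local variables.** Let $\chi$ equal 1 on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Define
$$M_j=\max\big(\|Z^j\|,\max_t|Z^j_t|\big),\qquad G=\sum_j\chi(M_j)Z^j,\qquad\mathcal N=\sum_j(1-\chi(2M_j)).$$
Then $\|G^j\|\le2$, and $G$ differs from $Z$ on at most $\mathcal N$ blocks. With $Q=\|G\|^2-x^2$ and fixed real $\lambda,H$, put
$$Y=Y(\lambda,H)=\ell(G)-\lambda Q+H\mathcal N=\lambda x^2+\sum_jy_j,$$
$$y_j=\ell(G^j)-\lambda\langle G^j,G\rangle+H(1-\chi(2M_j)).$$
We have $|y_j|\le C$. Each $y_j$ is a function of the observations in block $j$ and its neighbours, with $\|y_j\|_{BL}\le n^C$.

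For $l\ge3$, partition the lattice of block indices into cubes $J$ of side $l$, and set $Y_J=\sum_{j\in J}(y_j-Ey_j)$. Cubes that touch, even at a corner, are called adjacent. For nonadjacent cubes, the $Y_J$ depend on observations at distance at least $lm/3$. The cubes fall into $2^d$ parity classes, and no class contains two adjacent cubes.

For exactly finitely dependent variables, bounds like the next one are known; see Féray, Méliot and Nikeghbali (2016).

**Lemma 5.4.** *Let $2\le p\le n$ and $a>0$. Suppose that $E\prod_J|Y_J|^{p_J}\le\prod_Jp_J!\,a^{p_J}$ for all nonnegative integers $p_J$ with $\sum p_J\le p$. Then, with $C_d$ depending only on $d$,*
$$|\mathrm{cum}_p(Y)|\le Ck\,p!\,(C_da)^p+n^{Cp}e^{-c(lm)^\tau}.$$

*Proof.* For a connected set $F$ of cubes, let $w_F(z)$ be the Taylor polynomial of degree $p$ of $E\prod_{J\in F}(e^{zY_J}-1)$. Define
$$\Xi(z)=\sum_U\ \prod_{F\text{ a component of }U}w_F(z),$$
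where $U$ ranges over all subsets of the $O(k)$ cubes that contain a block.

By Kotecký and Preiss (1986), $\Xi(z)\ne0$ provided that $\sum_{F'}|w_{F'}(z)|e^{|F'|}\le|F|$ for every connected $F$, the sum being over connected $F'$ that meet or are adjacent to $F$. At most $(3^de)^i$ connected sets of size $i$ contain a given cube. By hypothesis,
$$|w_F(z)|\le\Big(\frac{a|z|}{1-a|z|}\Big)^{|F|}.$$
Hence, on a disc $|z|\le1/(C_da)$, the function $\Xi$ has no zeros and $|\Xi|\le2^{Ck}$. Since $\Xi(0)=1$, Carathéodory's inequality bounds the $p$th Taylor coefficient of $\log\Xi$ by $Ck(C_da)^p$.

For $i\le p$, expand $E(\sum_JY_J)^i$ and factor each joint moment over its connected components. The result is $\Xi^{(i)}(0)$. By (5.1), the two numbers differ by at most $n^{Ci}e^{-c(lm)^\tau}$. Both are at most $n^{Ci}$ in modulus. The formula for the $p$th cumulant in terms of moments has coefficients of total modulus at most $p^{2p}$. Thus $\mathrm{cum}_p(Y)$ differs from $(\log\Xi)^{(p)}(0)$ by at most $n^{Cp}e^{-c(lm)^\tau}$. ∎

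**Lemma 5.5.** *If $x\to\infty$, then $Y(\lambda,H)$ satisfies the hypotheses of Lemma 5.1. Up to errors $o(1)$,*
$$A_1=0,\qquad A_2=b_nx^2+h_n-2\lambda g_n+2\lambda^2x^4/\nu_n,\qquad A_3=g_n-6\lambda h_n .$$

*Proof. Step 1: orders at most four.* Let $B_j$ be the event that $M_i>1/2$ for some $|i-j|\le1$, and let $\zeta_j=\max_{|i-j|\le1}\|\bar Z^i\|$. By Markov's inequality and (5.5),
$$P(B_j)\le Cm^d\theta^r+CE\zeta_j^6\le Cn^{-\epsilon/2}/k.$$
Put $\bar y_j=\ell(\bar Z^j)-\lambda\langle\bar Z^j,\bar Z\rangle$. Then $|\bar y_j|\le C(\zeta_j+\zeta_j^2)$, and $y_j=\bar y_j$ off $B_j$.

Joint moments of order at most four of the two families therefore differ by at most $C\max_j(P(B_j)+E\zeta_j^8)=o(1/k)$. These moments are bounded, so the joint cumulants also differ by $o(1/k)$. Tuples of block indices with diameter greater than 16 contribute at most $n^Ce^{-cm^\tau}$ in total, by (2.1). There are $O(k)$ other tuples.

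The first four cumulants of $Y$ thus agree with those of $\bar\ell-\lambda\bar Q$ up to $o(1)$. Lemma 5.3 gives the stated values and $\mathrm{cum}_4(Y)\to0$.

We also have $|y_j|\le C\zeta_j+C1_{B_j}$. By (5.5) and the Cauchy–Schwarz inequality,
$$Ey_j^2\le Cx^2/k,\qquad E|y_j|^p\le C^pE|y_j|^5\le C^{2p}n^{-\epsilon/4}/k\quad(p\ge5).\tag{5.7}$$

*Step 2: orders up to a small multiple of $\log n$.* Apply Lemma 5.4 with $l=3$ and $a=\max_J(E|Y_J|^p)^{1/p}$. Its hypothesis is Hölder's inequality. By (5.7),
$$|\mathrm{cum}_p(Y)|\le p!\,C^pn^{-\epsilon/4},\qquad 5\le p\le\log n.$$
Given $R$, we can therefore choose $c_*>0$ so that the terms of (5.3) with $p\le c_*\log n$ sum to $o(1)$.

*Step 3: exponential moments on larger cubes.* We decouple at successive scales, in the spirit of Merlevède, Peligrad and Rio (2011). Put $\varrho=\lceil n^{\epsilon/(2d)}\rceil$ and $l_i=3\varrho^i$. Let $I\ge0$ be the first index with $(l_Im)^\tau\ge x^2\log^2n$. It is bounded. For $i<I$, (3.4) gives
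$$l_{i+1}^d\le\varrho^d(l_im)^\tau\frac{(x^2\log^2n)^{d/\tau-1}}{m^d}\le n^{-\epsilon/3}(l_im)^\tau.\tag{5.8}$$
Either $l_I=3$ or $l_I^d\le n^{-\epsilon/3}x^2\log^2n$. Since $x^4\le Ak$, in both cases $l_I^dx^2/k\to0$.

For fixed real $z$, let $\phi_i(z)\ge0$ be the maximum of $\log Ee^{zY_J}$ over cubes of side $l_i$. At level $0$ the variables are bounded and centred, so $\phi_0(z)\le C_zx^2/k$ by (5.7).

Divide a cube of side $l_{i+1}$ into $\varrho^d$ cubes of side $l_i$. Apply Jensen's inequality over the parity classes, and (5.1) within each class. By (5.8), the error in (5.1) is at most
$$\exp\{C_zl_{i+1}^d\log n-c(l_im)^\tau\}\le1/n.$$
Hence $\phi_{i+1}(z)\le\varrho^d\phi_i(2^dz)+1/n$. Iterating a bounded number of times gives
$$\phi_I(z)\le C_zl_I^dx^2/k\to0\qquad\text{for every fixed }z.$$

*Step 4: the remaining orders.* Take $l=l_I$, fix $z\ge1$ and write $b=2^d$. By Step 3, $E\cosh(zY_J)\le2$ for large $n$. So $EY_J^i\le i!z^{-i}$ for all even $i$.

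Let $\sum p_J\le p\le Rx^2$. Within one parity class, (5.1) gives
$$E\prod Y_J^{bp_J}\le\prod(bp_J)!\,z^{-bp_J}+n^{Cp}e^{-cx^2\log^2n}\le2\prod(bp_J)!\,z^{-bp_J}.$$
Apply Hölder's inequality over the classes and use $(bi)!\le(b^ii!)^b$. The hypothesis of Lemma 5.4 then holds with $a=2b/z$. Thus
$$|\mathrm{cum}_p(Y)|R^p/p!\le Cn(2bC_dR/z)^p+(R/n)^p .$$
Choose $z$ with $2bC_dR/z\le e^{-2/c_*}$. The terms with $c_*\log n<p\le Rx^2$ then sum to $o(1)$. ∎

**Proof of Theorem 3.1.** By passing to subsequences, we may assume that $x$ is bounded or tends to infinity.

In the first case use the notation above at level 1. Lemma 5.3 and the method of moments give $\bar\ell\Rightarrow N(0,1)$ and $\|\bar Z\|\to1$ in probability. Also $P(\bar Z\ne Z)\to0$, $\ell(Z)-S(Z)\to0$ in probability, and $\|\bar X1_D\|=o_P(\sqrt n)$. Hence $T_n\Rightarrow N(0,1)$. The exponent in (3.2) tends to zero, so (3.2) follows.

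Now let $x\to\infty$, and let $\Psi_n$ be the exponent in (3.2). At $\lambda=1/2$, the terms $h_n$ cancel in $A_2/2+A_3/6$, which equals $\Psi_n+o(1)$. By Lemmas 5.1 and 5.5, for every fixed $H$ and every bounded sequence $s_n$,
$$P\big(Y(\tfrac12,H)\ge x^2+s_n\big)\sim\bar\Phi(x)e^{\Psi_n-s_n}.\tag{5.9}$$
The same holds with strict inequality.

*Lower bound.* Take $\ell=\ell^-$ and $H>0$. Suppose that $Y(\frac12,-H)>x^2$ and $Y(\frac12,0)\le x^2+H$. Then $\mathcal N<1$, so $G=Z$ and
$$\ell(Z)>x^2+Q/2=(x^2+\|Z\|^2)/2\ge x\|Z\|.$$
Lemma 5.2 and (5.9) give
$$P(T_n\ge x)\ge\bar\Phi(x)e^{\Psi_n}(1-e^{-H}-o(1)).$$
Let $H\to\infty$.

*Upper bound.* Take $\ell=\ell^+$. The array $W=Z-G$ is supported on at most $\mathcal N$ blocks. Only those blocks and their neighbours enter $\langle G,W\rangle$, and the restriction of $G$ to them has squared seminorm at most $C\mathcal N$. With Lemma 5.2, this gives a constant $C_0$ such that
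$$|\ell(W)|\le C_0\sqrt{\mathcal N}\|W\|,\qquad|\langle G,W\rangle|\le C_0\sqrt{\mathcal N}\|W\| .$$
Put $H_0=2C_0^2$. Then
$$\|Z\|^2\ge\|G\|^2-H_0\mathcal N+\|W\|^2/2 .$$

Let $\delta=1/(2+2H_0)$ and $\mathcal E=\{|Q|+\mathcal N>\delta x^2\}$. On $\mathcal E$, one of $Y(0,0)$ and $Y(\pm4/\delta,4/\delta)$ exceeds $2x^2$ in modulus. Hence $P(\mathcal E)=o(\bar\Phi(x))$.

Off $\mathcal E$, both $u=x^2-H_0\mathcal N$ and $v=u+Q$ are at least $x^2/2$. By the Cauchy–Schwarz inequality,
$$x\|Z\|\ge\sqrt{(u+H_0\mathcal N)(v+\|W\|^2/2)}\ge\sqrt{uv}+\ell(W).$$
Also $\sqrt{uv}\ge(u+v)/2-Q^2/(2x^2)$. Therefore, off $\mathcal E$, the inequality $\ell(Z)\ge x\|Z\|$ implies
$$Y(\tfrac12,H_0)\ge x^2-Q^2/(2x^2).$$

Fix $H>0$. If $|Q|\le2H$, the right side is at least $x^2-2H^2/x^2$, and (5.9) applies. If $2H<|Q|\le x^2$, then $Q^2/(2x^2)\le|Q|-H$. In that case $Y(\lambda,H_0)\ge x^2+H$ for $\lambda=-1/2$ or $\lambda=3/2$. By Lemmas 5.1 and 5.5, for large $n$ this has probability at most $Ce^{-H}\bar\Phi(x)$, with $C$ independent of $H$.

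Since $\Psi_n$ is bounded,
$$P(T_n\ge x)\le\bar\Phi(x)e^{\Psi_n}(1+Ce^{-H}+o(1)).$$
Let $H\to\infty$. ∎

**Proof of Theorem 3.2.** Since $K$ is indefinite, some real continuous $f$ with compact support has $\iint K(u-v)f(u)f(v)\,du\,dv<0$. Sample $u_1,\dots,u_b$ uniformly from a cube containing the support, and put $a_i=f(u_i)$. The form $\mathcal Q(a)=\sum_{i,j}K(u_i-u_j)a_ia_j$ has mean $O(b)-cb(b-1)$.

For large $b$ we can thus fix distinct $u_i$, whose nonzero differences are continuity points of $K$, and a vector $a$ with $\mathcal Q(a)<0$. After a small perturbation and possibly a change of sign, $\sum a_i>0$. Put $a(s)=(1-s)a+s(1,0,\dots,0)$ for $0\le s\le1$. Its coordinate sum is bounded below by a positive constant, and $\mathcal Q(a(1))=1$.

Choose $t_i\in D$ with $(t_i-t_j)/m\to u_i-u_j$. With probability at least $1/2$, all the other observations are at most $n$ in modulus. Condition on any such values, and put $L=(1+x)n^3$.

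As a quadratic form in the data, $\hat V_n^2$ has coefficients $K((s-t)/m)+O(m^d/n)$. Setting $(X_{t_i})=La(s)$ therefore gives $\hat V_n^2=L^2\{\mathcal Q(a(s))+o(1)\}$, uniformly in $s$. By continuity, some $s$ gives $\hat V_n^2=n\sigma^2$.

On the cube of radius $L^{-2}$ about this point, $|\hat V_n^2-n\sigma^2|\le C/L\le1$ and $n\bar X\ge cL$. So $T_n\ge x$ there. The Student density has polynomial tails, so this cube has probability at least $L^{-C}$. ∎

**Proof of Theorem 3.3.** Let $\xi_s,R_s$, $s\in\mathbb Z^d$, be independent. Let the $\xi_s$ be Student variables with $r+1$ degrees of freedom, and let $P(R_s=j)\propto e^{-j^\tau}$ for $j\ge1$. Put
$$X_t=\sum_s\xi_s\,1\{t-s\in[0,R_s)^d\}.$$
Minkowski's inequality gives the moment bound and (2.2). The covariances are positive, so $\sigma^2>0$.

Let $s_0=(1,\dots,1)$ and $j=\lceil C_1mx^{2/d}\rceil$. For $c$ small, $j\le N$. Consider the event that $R_{s_0}=j$, that $\xi_{s_0}\ge n^3$, and that the total contribution of all $s\ne s_0$ is at most $n$ in modulus at every site of $D$. By independence and Chebyshev's inequality, its probability is at least $n^{-C}e^{-j^\tau}$.

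On this event $\xi_{s_0}j^d/2\le S(X)\le2\xi_{s_0}j^d$, and
$$\hat V_n\le\|X\|+|\bar X|\,\|1_D\|\le C\xi_{s_0}(jm)^{d/2}.$$
Hence $T_n\ge c'(j/m)^{d/2}\ge x$ when $C_1$ is large. ∎

**Proof of Theorem 3.4.** Part 1 follows from Theorem 3.2. The lower bound in (3.6) follows from Theorem 3.1 and $b_n=O(m^{-q})$. For the upper bound we use three examples.

First let $X_t=\varepsilon_t+\varepsilon_{t-e_1}$, where $e_1$ is the first unit vector and the $\varepsilon_t$ are i.i.d., bounded and centred, with $E\varepsilon_0^3\ne0$. Then $\kappa\ne0$ and $b_n\asymp1-K(e_1/m)$. Theorem 3.1, with $r=4$ and $\tau=d$, applies up to
$$x_n=\min(b_n^{-1/2},n^{1/6},k^{1/4}).$$
The exponent in (3.2) is a polynomial of degree four in $x/x_n$, and its largest coefficient in modulus stays away from zero. So (3.5) does not hold uniformly on $[0,x_n]$. This gives the first, third and fourth entries of (3.6).

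Next, suppose that the last entry is the smallest. Theorem 3.3 shows that the ratio diverges at $x=n^\eta$ for $\eta$ slightly above it.

Finally, let $X_t=\xi_t+n^{1/r}(n^{-1}-B_t)$, with independent standard normal $\xi_t$ and Bernoulli$(1/n)$ variables $B_t$. These fields lie in one class $\mathcal C$. With probability at least $1/4$, all $B_t$ in $D$ vanish. Then $\hat V_n$ equals $\hat V_n(\xi)$, which is independent of $S(\xi)$ and satisfies $E\hat V_n^2(\xi)\le n$. With $\delta_n=n^{1/r-1/2}$ and $x$ large,
$$P(T_n\ge x)\ge\tfrac14E\,\bar\Phi\big(x\hat V_n(\xi)/\sqrt n-\delta_n\big)\ge\tfrac14\bar\Phi(x-\delta_n).$$
The last step holds because $\bar\Phi$ lies above its tangent at $x-\delta_n$ on $[-1,\infty)$, and this tangent is decreasing. The ratio diverges when $x\delta_n\to\infty$, which gives the second entry.

For Part 3, let $K$ be any positive definite window. Then $s\mapsto K(se_1)$ is a nonconstant real characteristic function, so $1-K(se_1)\ge cs^2$ near zero. The three examples therefore bound $\eta(K,\alpha)$ by (3.6) with $q=2$. The inequalities
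$$d\eta\le\alpha,\qquad 2(d/\tau-1)\eta\le\alpha,\qquad\alpha\le1-4\eta$$
give $\eta\le1/(4+d)$ and $\eta\le\tau/(2d+2\tau)$. All three hold for $\eta=\eta^*$ and $\alpha=1-4\eta^*$. ∎

## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Cai, Z.-J., Lu, C. and Zhang, Z.-S. (2026). Sharp Berry–Esseen bounds for weakly dependent sums under Bartlett studentization. arXiv:2612.05957.

Chen, X., Shao, Q.-M. and Wu, W. B. (2014). Self-normalized Cramér type moderate deviations under dependence. arXiv:1409.3642. Published, with L. Xu, in *Ann. Statist.* 44 (2016).

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *J. Econometrics* 92.

Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84.

El Machkouri, M., Volný, D. and Wu, W. B. (2013). A central limit theorem for stationary random fields. *Stochastic Process. Appl.* 123.

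Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence*. Springer.

Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* 50.

Götze, F. and Künsch, H. R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.* 24.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31.

Jirak, M. (2025). Weak dependence and optimal quantitative self-normalized central limit theorems. arXiv:2504.14403.

Jirak, M. (2026). Optimal self-normalized Cramér-type moderate deviation principles, improved optimal transport and weak dependence. arXiv:2612.11846.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103.

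Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

Rudzkis, R., Saulis, L. and Statulevičius, V. (1978). A general lemma on probabilities of large deviations. *Lithuanian Math. J.* 18.

Shao, Q.-M. (1999). A Cramér type large deviation result for Student's t-statistic. *J. Theoret. Probab.* 12.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

arXiv:2612.42161. A Cramér-type moderate deviation theorem for self-normalized sums of locally dependent random variables.
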